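\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{One Loss Can Need a Superpolynomial Reciprocal Grid:\\
Rational Collisions on Theta Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For masked rank-one least squares on a theta block, Lou, Tian and Liu
proved that the loss and gradients at one continuously distributed
positive query almost surely identify any fixed target with nonzero
entries. They left open a failure bound for queries from their reciprocal
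grid of size $N$. We show that no bound polynomial in the mask size holds.
On the block $\Theta_p$ with $p$ paths of length three, a fixed target
whose entries are equal up to sign is ambiguous with probability tending
to one as $N\to\infty$, provided
$N\leq\exp(c(\log p)^2/\log\log p)$. When $N$ is a fixed power of $p$,
its typical reply is shared by at least $2^{p^{1-o(1)}}$ bounded rational
targets. In the other direction, every almost surely identified target on
a mask with $V$ vertices has failure probability at most $28V7^V/N$.
Exponential dependence on $V$ is necessary in that generality, as shown by
a regular target with zero entries on $\Theta_p$ plus one edge. For
nonzero targets, a gap remains between the quasi-polynomial lower bound
and the exponential upper bound.
\end{abstract}

\section{Introduction}

An almost-sure guarantee is implemented by sampling from a finite set.
How large must that set be? Lou, Tian and Liu \cite{ltl} study a signed
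rank-one array observed on a bipartite mask, and recover it from one
evaluation of the least-squares loss and its gradients. On cactus masks
they bound the failure probability by $L/N$ when the query coordinates are
scaled reciprocals of random integers up to $N$. The coefficient $L$ can
be exponential in the number of cycles. On theta blocks they prove
almost-sure identification and ask for a finite-grid bound
\cite[Section 5.6]{ltl}.

Their lower bounds are compatible with a grid of linear size. Flowers of
$r$ four-cycles fail with probability about $2r/N$. Flowers of six-cycles
need exception polynomials of exponential degree, but most of the
collisions constructed for that purpose occur at irrational queries
\cite[Section 5.5]{ltl}. We show that on theta blocks the collisions
occupy almost all of every large polynomial-size grid.

\paragraph{Collisions at typical queries.}
Theorem~\ref{thm:main} concerns one target on $\Theta_p$ that satisfies
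the hypotheses of \cite{ltl} and does not depend on $N$. If the two
endpoint factors are held fixed, each path has a second rational solution
of its own margin equations. Switching a set of paths to these solutions
preserves the complete reply exactly when certain vectors in $\Q^2$ sum to
zero. Paths whose query integers have only small prime factors supply such
zero sums once $p\geq\exp(C\sqrt{\log N\log\log N})$. Up to the constant
$C$, this is the exact scale for competitors that keep the endpoint
factors (Proposition~\ref{prop:sharp}).

\paragraph{Finite-grid bounds and their limit.}
Theorem~\ref{thm:upper} turns almost-sure identification of any target
into a failure bound $2^{O(V)}/N$. Together with \cite{ltl}, it supplies a
finite-grid bound for theta blocks. Theorem~\ref{thm:book} shows that this
general conversion is optimal up to the base of the exponential. Its
example is a smooth point of the rank-one model, but it has zero entries
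on cycles and its mask is not a cactus.

\paragraph{Relation to subset sums and smooth numbers.}
The path coordinates are those of \cite{ltl}, and the margin equations are
the likelihood equations of quasi-independence models \cite{coons}.
Growing a set of subset sums until most new terms are almost periods is a
method that goes back to Erd\H{o}s and Heilbronn \cite{eh}. Conlon, Fox
and Pham \cite{cfp} use it to find long intervals by adding dense sets of
subset sums, and Lueker \cite{lueker} uses a related growth argument for
random inputs. Lemma~\ref{lem:box} is a variant of these arguments.
Restriction to smooth denominators is standard for Egyptian fractions
\cite{martin,conlon,liu}. The scale $\exp\sqrt{\log N\log\log N}$ is
familiar from the search for square products of random integers
\cite{dixon,croot}. Our summands are pairs of bivariate rational functions
at sparse random arguments, and the main work is to pass from their almost
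periods to a whole lattice. The upper bound compares grid counts with
volume along coordinate lines, following Davenport \cite{davenport} and
Koiran \cite{koiran}.

Section~\ref{sec:model} states the results. Sections~\ref{sec:branches}
and~\ref{sec:periods} describe the rational branches and the subset-sum
lemma, and Section~\ref{sec:proof} combines them.
Sections~\ref{sec:upper} and~\ref{sec:book} prove the general upper bound
and the exponential example.

\section{Observation model and main results}\label{sec:model}

A \emph{mask} is a bipartite graph with $m$ rows, $n$ columns and edge set
$E$. Put $V=m+n$. A \emph{target} is an array $B=(a_ib_j)_{ij\in E}$ with
real factors. It is \emph{bounded} if the factors can be chosen with
$\norm a,\norm b\leq1$. Norms of arrays are Euclidean norms over $E$.
The \emph{complete reply} at a query $(u,v)$ consists of the value and
gradient of $\frac12\sum_{ij\in E}(u_iv_j-B_{ij})^2$. Expanding the square
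shows that, at a positive query, two targets have the same reply exactly
when they have the same data
\begin{equation}
 \sum_{j:\,ij\in E}u_iv_jB_{ij}\ \ (\text{all }i),\qquad
 \sum_{i:\,ij\in E}u_iv_jB_{ij}\ \ (\text{all }j),\qquad \norm B^2.
 \label{eq:reply}
\end{equation}
We call the first two families the \emph{margins}. A query is
\emph{ambiguous} for $B$ if another target has the same reply. This
property is unchanged by positive rescaling of $u$, $v$ or $B$. The target
is \emph{almost surely identified} if its ambiguous positive queries have
Lebesgue measure zero.

The \emph{reciprocal grid} of \cite{ltl} draws all $x_i,y_j$ independently
and uniformly from $[N]=\{1,\ldots,N\}$ and sets
\[
 u_i=\frac1{mx_i},\qquad v_j=\frac1{ny_j}.
\]
Let $\varphi_N(B)$ be the probability that this query is ambiguous for $B$.

For $p\geq3$, the mask $\Theta_p$ has rows and columns $0,1,\ldots,p$.
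Its $i$th path, for $1\leq i\leq p$, has the edges $0i$, $ii$ and $i0$.
Let $B_p$ be the bounded target with factors
\[
 a=\frac1{2p}(1,1,\ldots,1),\qquad b=\frac1{2p}(1,-1,\ldots,-1).
\]
By \cite[Theorem 2.2]{ltl}, a target that is nonzero on cycle edges is
almost surely identified whenever every block of the mask is an edge, an
even cycle or some $\Theta_p$. In particular, this holds for $B_p$.

\paragraph{Notation.}
Logarithms are natural, implied constants are absolute, and
\[
 z=\exp\sqrt{\log N\log\log N}.
\]
We write $|w|$ for the Euclidean length of $w\in\R^2$.

\begin{theorem}[Collisions on theta blocks]\label{thm:main}
There are absolute constants $C,N_0$ such that the following holds for
$N\geq N_0$ and $p\geq z^C$. With probability at least $1-5/z$, the
complete reply of $B_p$ at a reciprocal-grid query is shared by at least
$2^{p/z^C}$ bounded rational targets, counting $B_p$ itself.
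\end{theorem}

\begin{corollary}[No polynomial grid bound]\label{cor:main}
There is an absolute $c>0$ such that $\varphi_N(B_p)\geq1-5/z$ whenever
$p\geq16$ and
\[
 N_0\leq N\leq\exp\Bigl(\frac{c(\log p)^2}{\log\log p}\Bigr).
\]
Hence there are no constants $A,\varepsilon>0$ for which
$\varphi_N(B_p)\leq p^A/N^\varepsilon$ holds for all $p$ and $N$.
\end{corollary}
\begin{proof}
Assume $C\geq1$ and take $c=1/(2C^2)$. In the stated range
$\log\log N\leq2\log\log p$, so $C\log z\leq\log p$. For the last
assertion take $N=\lceil p^{2A/\varepsilon}\rceil$ and let $p\to\infty$.
\end{proof}

If $N$ is a fixed power of $p$, then $z=p^{o(1)}$, and the list in
Theorem~\ref{thm:main} has at least $2^{p^{1-o(1)}}$ members. The large
complete lists in \cite[Proposition 4.7]{ltl} occur at a specially chosen
query. Here they occur at almost every grid point.

\begin{theorem}[General grid bound]\label{thm:upper}
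On any mask, every almost surely identified target satisfies
$\varphi_N(B)\leq28V7^V/N$. This applies in particular to all targets that
are nonzero on cycle edges of a mask with edge, even-cycle and theta blocks.
\end{theorem}

Call a target \emph{regular} if it is a smooth point of the complex
Zariski closure of the set of targets. On cacti, the grid bound of
\cite{ltl} extends to regular targets \cite[Section 6.1]{ltl}.
Let $\Theta_p^+$ be $\Theta_p$ with the edge $00$ added. Let $B_p^+$ be the
target on this mask that equals $p^{-2}$ at $00$ and zero elsewhere.

\begin{theorem}[An exponential coefficient]\label{thm:book}
The target $B_p^+$ is bounded, regular and almost surely identified.
There are absolute constants $c,C,N_0>0$ such that
\[
 \varphi_N(B_p^+)\geq\frac c{\sqrt{\log N}}
 \qquad(N\geq N_0,\ p\geq C\log N),
\]
even if competitors must be bounded. Consequently, a bound
$\varphi_N(B_p^+)\leq L_p/N$ valid for all $N$ requires
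$L_p\geq2^{\Omega(p)}$.
\end{theorem}

\section{Rational branches on a theta block}\label{sec:branches}

Rescale $B_p$ so that $a=(1,\ldots,1)$ and $b=(1,-1,\ldots,-1)$. Rescale the
query so that $u_0=v_0=1$. Then $u_i=1/\xi_i$ and $v_i=1/\eta_i$, where
$\xi_i=x_i/x_0$ and $\eta_i=y_i/y_0$. Define $X=(\tau,e)$ by
\begin{align}
 \tau(\xi,\eta)&=1+\frac1\xi-\frac1\eta,\label{eq:tau}\\
 e(\xi,\eta)&=\frac{\xi^2(1-\eta)^2}{\eta^2}
   +\frac{\eta^2(1+\xi)^2}{\xi^2}+(1+\xi)^2(1-\eta)^2-3,\label{eq:energy}
\end{align}
and write $\tau_i,e_i,X_i$ for the values at $(\xi_i,\eta_i)$.

\begin{lemma}[Switching paths]\label{lem:switch}
For $J\subseteq[p]$, let $B^J$ be obtained by replacing the factors on
each path $i\in J$ by
\[
 a_i'=\frac{\xi_i(1-\eta_i)}{\eta_i},\qquad
 b_i'=-\frac{\eta_i(1+\xi_i)}{\xi_i}.
\]
This replacement changes the entries of path $i$ exactly when $\tau_i\ne0$.
The targets that have the margins of $B_p$ and admit factors with
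$a_0'b_0'=1$ are exactly the $B^J$ with $\sum_{i\in J}\tau_i=0$. If
\begin{equation}
 \sum_{i\in J}X_i=0,\label{eq:zero-sum}
\end{equation}
then $B^J$ has the complete reply of $B_p$ and is bounded in the original
scale.
\end{lemma}
\begin{proof}
An array $B'$ has the margins of $B_p$ exactly when
\[
 B'_{0i}=-1+t_i\eta_i,\qquad B'_{ii}=-1-t_i\xi_i\eta_i,\qquad
 B'_{i0}=1+t_i\xi_i,\qquad \sum_it_i=0.
\]
It admits factors with $a_0'b_0'=1$ exactly when $B'_{ii}=B'_{i0}B'_{0i}$
for all $i$. This equation reduces to $t_i(t_i+\tau_i)=0$. The root
$t_i=-\tau_i$ gives the displayed factors, and it changes the squared norm
of the path by $e_i$. Thus \eqref{eq:zero-sum} preserves all of
\eqref{eq:reply}.

In that case $\norm{B^J}^2=3p$. Since $a_0'=b_0'=1$, the other factors are
entries of $B^J$. Hence $\norm{a'}^2,\norm{b'}^2\leq1+3p<(2p)^2$.
\end{proof}

Equation~\eqref{eq:zero-sum} fails almost surely under a continuous law
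for every nonempty $J$. On the grid it requires large primes in the
denominators to cancel, which determines the relevant scale.

\begin{proposition}[Scale of the construction]\label{prop:sharp}
Suppose $N\to\infty$ and $p\leq z^{1/3}$. With probability $1-o(1)$, no
target other than $B_p$ has the margins of $B_p$ and admits factors with
$a_0'b_0'=a_0b_0$.
\end{proposition}
\begin{proof}
Put $w=\log N/\log z$. By Canfield, Erd\H{o}s and Pomerance \cite{cep},
the proportion of integers in $[N]$ with no prime factor above $z$ is
$w^{-(1+o(1))w}$ when $w\to\infty$ and $w\leq z^{1/2}$. Here this
proportion is $z^{-1/2+o(1)}$. Two independent elements of $[N]$ share a
prime above $z$ with probability at most $\sum_{q>z}q^{-2}\leq2/z$.
Except with probability $pz^{-1/2+o(1)}+O(p^2/z)=o(1)$, each $x_i$ with
$i\geq1$ therefore has a prime factor dividing none of the other query
integers. At that prime, $\tau_i=1+x_0/x_i-y_0/y_i$ has negative valuation
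and every other $\tau_j$ has nonnegative valuation. No nonempty sum of the
$\tau_i$ vanishes, and Lemma~\ref{lem:switch} applies.
\end{proof}

\section{Almost periods of random subset sums}\label{sec:periods}

A \emph{seminorm} on the additive group $\Q^d$ is a function $\nu\geq0$
with $\nu(0)=0$, $\nu(-w)=\nu(w)$ and $\nu(w+w')\leq\nu(w)+\nu(w')$.
Homogeneity is not required. A \emph{box} is a product of $d$ progressions
of the form $\gamma\{-M,\ldots,M\}$, where $\gamma$ and $M$ may depend on
the coordinate.

\begin{lemma}[Filling a box]\label{lem:box}
Let $Y,Y_1,Y_2,\ldots$ be independent, identically distributed and finitely
supported in $\Q^d$, where $d\in\{1,2\}$. Let $K$ be a box and $H\geq1$.
Suppose that
\begin{equation}
 \nu(w)\leq H\,\E\nu(Y)\qquad\text{for every seminorm }\nu
 \text{ and every }w\in K.\label{eq:seminorm}
\end{equation}
Suppose also that $Y_1,\ldots,Y_r$ always have at most $\exp\Lambda$
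distinct subset sums, where $\Lambda>0$ and $r\geq40H\Lambda$. With
probability at least $1/4$, the subset sums of $Y_1,\ldots,Y_{2r}$ contain
a translate of $K$.
\end{lemma}
\begin{proof}
For a nonempty finite set $A$, the function
$\nu_A(w)=|(A+w)\setminus A|/|A|$ is a seminorm with values in $[0,1]$.
Let $A_t$ be the set of subset sums of $Y_1,\ldots,Y_t$. Then
\[
 |A_{t+1}|=|A_t|\bigl(1+\nu_{A_t}(Y_{t+1})\bigr).
\]
Since $\log(1+s)\geq s/2$ on $[0,1]$, we have
$\sum_{t<r}\nu_{A_t}(Y_{t+1})\leq2\Lambda$. Some fixed $t<r$ therefore has
$\E\nu_{A_t}(Y_{t+1})\leq2\Lambda/r$. By Markov's inequality, with
probability at least $1/2$ the set $A=A_t$ satisfies
$\E_Y\nu_A(Y)\leq4\Lambda/r$. Then \eqref{eq:seminorm} gives
$\nu_A\leq1/10$ on $K$. Averaging over $A$ gives $\alpha\in A$ such that
$\alpha+w\in A$ for at least nine tenths of all $w\in K$.

Independently, with probability at least $1/2$, the terms
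$Y_{r+1},\ldots,Y_{2r}$ give a set $A'$ and a point $\alpha'$ with the same
property. For $w_0\in K$, the set $K\cap(w_0-K)$ has more than $|K|/4$
elements. At most $|K|/5$ of its elements $w$ have $\alpha+w\notin A$ or
$\alpha'+w_0-w\notin A'$. Hence $\alpha+\alpha'+w_0\in A+A'$.
\end{proof}

\section{Fixed-target collisions}\label{sec:proof}

We first confine the vectors $X_i$ to a lattice by using only paths with
smooth query integers. We then verify \eqref{eq:seminorm} on a sublattice
of small index. Finally, further paths move the resulting box over the
origin. Throughout this section $N$ is sufficiently large.

\subsection{Smooth paths and their lattice}

Let $\mathcal P$ be the set of primes in $(z/2,z]$. Write $h$ for their
number and $L$ for their product. The prime number theorem gives
$h\geq z/(3\log z)$. Put $k=\lfloor\log N/\log z\rfloor-3$, and let
$\mathcal M$ be the set of products of $k$ distinct primes from
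$\mathcal P$. We have $2k\leq h$, $2^k\leq z$ and $L\geq N^2$. Moreover,
\begin{equation}
 \mathcal M\subseteq(N/z^5,N/z^3],\qquad
 |\mathcal M|\geq\Bigl(\frac hk\Bigr)^k
 \geq\frac{z^k}{(3\log N)^k}\geq z^{k-2}\geq\frac N{z^6}.
 \label{eq:smooth}
\end{equation}
Here we used $N/z^4<z^k\leq N/z^3$ and $k\log(3\log N)\leq2\log z$. Set
\[
 D=6^{\lceil5\log_2z\rceil}=z^{O(1)},\qquad
 \mathcal X=\{d\mu\leq N:\ d\mid D,\ \mu\in\mathcal M\}.
\]

Call the endpoint integers \emph{typical} if $x_0,y_0\geq N/z$ and
$g:=\gcd(x_0,y_0)\leq z$. They are typical with probability at least
$1-4/z$. Fix typical values. For $(x,y)$ uniform on $[N]^2$, define
\[
 Y=\begin{cases}X(x/x_0,y/y_0),&x,y\in\mathcal X,\\0,&\text{otherwise.}
 \end{cases}
\]
The paths give independent copies $Y_i$ of $Y$. In the first case both
arguments of $X$ lie in $[z^{-5},z]$, so $|Y|\leq z^{13}$.

Expand $X(\xi,\eta)=\sum_{|i|,|j|\leq2}c_{ij}\xi^i\eta^j$, with
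$c_{ij}\in\Z^2$. We use five \emph{distinguished} exponents, whose
coefficients are
\[
 c_{-1,0}=(1,0),\qquad c_{0,-1}=(-1,0),\qquad
 c_{2,2}=c_{2,-2}=c_{-2,2}=(0,1).
\]
Let $\Gamma_{ij}\subseteq\Q$ be the group generated by the numbers
$(\mu/x_0)^i(\mu'/y_0)^j$ with $\mu,\mu'\in\mathcal M$. A finitely
generated subgroup of $\Q$ is cyclic and is determined by the least
valuation of its generators at each prime. Thus
\[
 \Gamma_{-1,0}=\frac{x_0}L\Z,\quad \Gamma_{0,-1}=\frac{y_0}L\Z,\quad
 \Gamma_{2,2}=\frac1{x_0^2y_0^2}\Z,\quad
 \Gamma_{2,-2}=\frac{y_0^2}{x_0^2L^2}\Z,\quad
 \Gamma_{-2,2}=\frac{x_0^2}{y_0^2L^2}\Z.
\]
Put
\[
 \Gamma=(\Gamma_{-1,0}+\Gamma_{0,-1})\times
        (\Gamma_{2,2}+\Gamma_{2,-2}+\Gamma_{-2,2}),
 \qquad \Gamma^+=(gD^2)^{-1}\Gamma.
\]

\begin{lemma}\label{lem:lattice}
Every value of $Y$ lies in $\Gamma^+$.
\end{lemma}
\begin{proof}
Let $x,y\in\mathcal X$, $\xi=x/x_0$ and $\eta=y/y_0$. For each
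distinguished exponent, $D^2\xi^i\eta^j\in\Gamma_{ij}$. Also
$g\in x_0\Z+y_0\Z\subseteq\Gamma_{-1,0}+\Gamma_{0,-1}$. This proves the
assertion for $\tau$.

By \eqref{eq:energy}, all exponents in $e$ lie in the triangle with
vertices $(2,2)$, $(2,-2)$ and $(-2,2)$. At each prime, the valuation of
$\xi^i\eta^j$ is linear in $(i,j)$, so it is least at a vertex. Hence
$e(\xi,\eta)$ lies in the group generated by the values of the three
vertex monomials.
\end{proof}

\subsection{From path values to lattice vectors}

The lattice $\Gamma$ has extremely small spacing. Nevertheless, up to a
fixed multiple, each of its short vectors is an integer combination of
path values with only $z^{O(1)}$ terms. The following form of this fact is
the one we need.

\begin{lemma}[Seminorm transfer]\label{lem:transfer}
There is an absolute integer $C_0\geq1$ such that every seminorm $\nu$ on
$\Q^2$ satisfies
\[
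 \nu(w)\leq z^{O(1)}(1+|w|)\,\E\nu(Y)\qquad(w\in\Gamma^-:=C_0\Gamma).
\]
\end{lemma}
\begin{proof}
Write $\delta=\E\nu(Y)$. We first isolate the monomials. The matrix with
entries $2^{\alpha i+\beta j}$, for $0\leq\alpha,\beta\leq4$ and
$|i|,|j|\leq2$, is a tensor product of invertible Vandermonde matrices.
Thus, for an absolute $C_0$, each $C_0c_{ij}\xi^i\eta^j$ is a fixed integer
combination of the $25$ vectors $X(2^\alpha\xi,2^\beta\eta)$.
Let $\mu,\mu'$ be independent and uniform on $\mathcal M$. By
\eqref{eq:smooth}, the pair $(2^\alpha\mu,2^\beta\mu')$ is uniform on a
subset of $\mathcal X^2$ of density at least $z^{-12}$ in $[N]^2$. Hence
\begin{equation}
 \E\,\nu\bigl(C_0c_{ij}(\mu/x_0)^i(\mu'/y_0)^j\bigr)=O(z^{12}\delta).
 \label{eq:monomial}
\end{equation}

Next we choose generators. Fix a distinguished exponent $(i,j)$. Order
$\mathcal P$ uniformly at random as $q_1,\ldots,q_h$, and put
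\[
 \mu_s=q_{s+1}\cdots q_{s+k}\qquad(0\leq s\leq h-k).
\]
Define $\mu_t'$ in the same way from an independent ordering. Each pair
$(\mu_s,\mu_t')$ is uniform on $\mathcal M^2$, and there are at most $z^2$
pairs. Summing \eqref{eq:monomial} over them, we can fix the orderings so
that every number $\gamma_{st}=(\mu_s/x_0)^i(\mu_t'/y_0)^j$ satisfies
\[
 \nu(C_0c_{ij}\gamma_{st})=O(z^{14}\delta).
\]
Since $h\geq2k$, each prime in $\mathcal P$ divides some but not all
$\mu_s$, and likewise for the $\mu_t'$. Comparing valuations shows that
the $\gamma_{st}$ generate $\Gamma_{ij}$.

List these generators in lexicographic order. Consecutive products $\mu_s$
differ by the exchange of one prime, and the same is true of the $\mu_t'$.
For each generator after the first, multiplication by some positive
integer at most $z^2$ therefore puts it in the group generated by the
earlier ones. Reducing coefficients from last to first writes any
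$\gamma\in\Gamma_{ij}$ as
\[
 \gamma=\sum_{s,t}n_{st}\gamma_{st},\qquad
 0\leq n_{st}<z^2\quad\text{for }(s,t)\ne(0,0).
\]
All generators lie in $[z^{-20},z^{20}]$, so
$|n_{00}|\leq z^{20}(|\gamma|+z^{24})$. Subadditivity now gives
\begin{equation}
 \nu(C_0c_{ij}\gamma)\leq z^{O(1)}(1+|\gamma|)\,\delta
 \qquad(\gamma\in\Gamma_{ij}).\label{eq:one-group}
\end{equation}

It remains to combine the five groups. They share the elements
\[
 \frac{x_0y_0}L\in\Gamma_{-1,0}\cap\Gamma_{0,-1},\qquad
 \frac{y_0^2}{x_0^2}\in\Gamma_{2,-2}\cap\Gamma_{2,2},\qquad
 \frac{x_0^2}{y_0^2}\in\Gamma_{-2,2}\cap\Gamma_{2,2},
\]
each of which is positive and at most $z^2$. Write $w\in\Gamma$ as
$\sum c_{ij}\gamma^{(ij)}$ with $\gamma^{(ij)}\in\Gamma_{ij}$, summed over
the distinguished exponents. Move multiples of the shared elements between
summands to make $\gamma^{(0,-1)}$, $\gamma^{(2,-2)}$ and $\gamma^{(-2,2)}$
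at most $z^2$ in absolute value. The other two summands are then at most
$|w|+2z^2$ in absolute value. Apply \eqref{eq:one-group} to all five.
\end{proof}

\subsection{Moving a box over the origin}

Direct substitution gives
\[
 X(1,1)=(1,1),\qquad X(1,\tfrac23)=(\tfrac12,-\tfrac{19}{36}),\qquad
 X(\tfrac13,\tfrac15)=(-1,\tfrac59).
\]
These vectors span $\R^2$, and their combination with coefficients
$9,56,37$ is zero. We can therefore fix $c_0\in(0,1)$ and disjoint small
closed discs $U_1,U_2,U_3$ centered at them with two properties. First,
their points have length at most $2$ and nonzero first coordinate. Second,
for every unit vector $\omega$, some $\ell$ satisfies
\begin{equation}
 \inner\omega w\leq-c_0\qquad\text{for all }w\in U_\ell.\label{eq:steer}
\end{equation}

\begin{lemma}\label{lem:discs}
Each event $Y\in U_\ell$ has probability at least $z^{-12}$.
\end{lemma}
\begin{proof}
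Let $(\xi_*,\eta_*)$ be the argument of $X$ listed above for the center of
$U_\ell$. For an absolute $\kappa>0$, the map $X$ sends
$[(1-\kappa)\xi_*,\xi_*]\times[(1-\kappa)\eta_*,\eta_*]$ into $U_\ell$.
For $\mu\in\mathcal M$, the number $T=\xi_*x_0/\mu$ lies in $[z^2/5,z^5]$.
Since $\log3/\log2$ is irrational, the ratios of consecutive integers of
the form $2^\alpha3^\beta$ tend to one. Some such integer $d$ lies in
$[(1-\kappa)T,T]$. It divides $D$, and $d\mu\leq x_0\leq N$. Distinct $\mu$
give distinct $d\mu$, so at least $|\mathcal M|$ values $x\in\mathcal X$
have $x/x_0$ in the required interval. The same holds for $y$. Now use
\eqref{eq:smooth}.
\end{proof}

\begin{proposition}[A nontrivial zero sum]\label{prop:zero}
There is an integer $r_*=z^{O(1)}$ such that the following holds for all
typical $x_0,y_0$. With probability at least $1/2$, some subset of
$Y_1,\ldots,Y_{r_*}$ has sum zero and includes a term with nonzero first
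coordinate.
\end{proposition}
\begin{proof}
The index $I=[\Gamma^+:\Gamma^-]=(C_0gD^2)^2$ is at most $z^{O(1)}$. Any
$I$ elements of $\Gamma^+$ have a nonempty subfamily with sum in
$\Gamma^-$, because two of the $I+1$ partial sums lie in the same coset.
Put
\[
 R=4I/c_0,\qquad K=\Gamma^-\cap[-R,R]^2.
\]
The set $K$ is a box. By Lemma~\ref{lem:transfer}, it satisfies
\eqref{eq:seminorm} with $H=z^{O(1)}$. Put $r=\lceil40Hz^2\rceil$.
Subset sums of $r$ copies of $Y$ have length at most $rz^{13}$. By
Lemma~\ref{lem:lattice}, they lie in $(gD^2x_0^2y_0^2L^2)^{-1}\Z^2$. Since
$\log L\leq z\log z$, there are at most $\exp(z^2)$ of them. Thus
Lemma~\ref{lem:box} applies with $\Lambda=z^2$.

Take $100I$ disjoint groups of $2r$ samples. By Chebyshev's inequality,
with probability at least $3/4$ there are $I$ groups whose subset sums
each contain a translate of $K$. The center of each translate is itself a
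subset sum, so it lies in $\Gamma^+$. Choose a nonempty subfamily of these
centers with sum $w_0\in\Gamma^-$. Use the whole translate from one chosen
group and the centers from the others. This shows that every point of
$w_0+K$ is a subset sum. Also $|w_0|\leq S:=2rIz^{13}$.

Put $T=\lceil2(S+2I)/c_0\rceil+1$. By Lemma~\ref{lem:discs}, a fresh pool
of $O(z^{12}IT)$ samples contains at least $IT$ values in each $U_\ell$,
with probability at least $3/4$. For each $\ell$, split $IT$ such samples
into $T$ packets of size $I$. From each packet select a nonempty
\emph{batch} whose sum lies in $\Gamma^-$. By convexity, a batch of type
$\ell$ has sum $jw'$ with $1\leq j\leq I$ and $w'\in U_\ell$.

Start at $w_0$ and add one batch of type $1$. Whenever the current point
$w$ has $|w|\geq R$, add an unused batch of the type that
\eqref{eq:steer} assigns to $\omega=w/|w|$. Since $4j\leq c_0|w|$,
\[
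 |w+jw'|^2\leq|w|^2-2c_0j|w|+4j^2\leq|w|^2-c_0|w|.
\]
Each such step reduces the length by at least $c_0/2$. After at most $T$
batches in total, we reach $w_1\in\Gamma^-$ with $|w_1|<R$. Then
$-w_1\in K$, so $w_0-w_1$ is a subset sum from the first collection of
groups. The batches contribute $w_1-w_0$, and the total is zero. The first
batch contains a term with nonzero first coordinate. The whole
construction uses $z^{O(1)}$ samples, with a bound independent of
$x_0,y_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C$ so that $r_*\leq z^{C-2}$, and condition on typical $x_0,y_0$.
Form $G=\lfloor p/r_*\rfloor$ disjoint groups of $r_*$ paths. Then
$G\geq z^2p/(2z^C)\geq z^2/2$. By Hoeffding's inequality, at least $G/4$
groups contain a zero sum as in Proposition~\ref{prop:zero}, except with
probability $\exp(-G/8)\leq1/z$.

Delete from these zero sums all paths with $(x_i,y_i)\notin\mathcal X^2$,
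which contribute nothing. We obtain at least $G/4\geq p/z^C$ disjoint sets
satisfying \eqref{eq:zero-sum}, each containing a path with $\tau_i\ne0$.
By Lemma~\ref{lem:switch}, their unions give distinct bounded rational
targets with the reply of $B_p$. Atypical endpoints add at most $4/z$ to
the exceptional probability.
\end{proof}

\section{A grid bound for every identified target}\label{sec:upper}

We use Milnor's theorem \cite{milnor}: a real algebraic subset of $\R^k$
defined by polynomials of degree at most $d$ has at most $d(2d-1)^{k-1}$
connected components.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal A\subseteq(0,\infty)^V$ be the set of $(x,y)$ for which the
query $u_i=1/x_i$, $v_j=1/y_j$ is ambiguous. It is semialgebraic and has
measure zero. Fix all query coordinates but one. Consider the real
algebraic set whose variables are that query coordinate, factors $a',b'$
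of an array $B'$, and one more variable $s$. Its equations require $B'$
and $B$ to have the same data \eqref{eq:reply}, together with
\[
 s\bigl(\norm B^2-\inner B{B'}\bigr)=1.
\]
When the norms agree, this last equation is solvable exactly when
$B'\ne B$. There are $V+2$ variables and all degrees are at most four, so
the set has at most $28\cdot7^V$ components. Project to the query
coordinate, restrict to positive values and take reciprocals. It follows
that each axis-parallel section of $\mathcal A$ is a union of at most
$28\cdot7^V$ disjoint intervals, some of which may be points.

The number of points of $[N]$ in an interval exceeds the length of its
intersection with $(0,N)$ by at most one. Replacing one coordinate that is
uniform on $[N]$ by one that is uniform on $(0,N)$ therefore lowers the
probability of $\mathcal A$ by at most $28\cdot7^V/N$. After $V$
replacements that probability is zero. The last assertion of the theorem
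follows from \cite[Theorem 2.2]{ltl}.
\end{proof}

\section{A regular target with an exponential coefficient}\label{sec:book}

For $B_p$, the denominators of the path energies restrict the construction
to smooth query integers. For $B_p^+$, the collision equation has integer
terms of size $O(N^4)$. A logarithmic number of paths then suffices.

\subsection{The gradient fiber}

Where the $00$ entry is nonzero, the closure of the model on $\Theta_p^+$
is the graph of the functions $B'_{ii}=B'_{i0}B'_{0i}/B'_{00}$. Hence
$B_p^+$ is regular. Rescale it to have $00$ entry one, and normalize the
query as in Section~\ref{sec:branches}. An array $B'$ has the same margins
exactly when
\[
 B'_{0i}=t_i\eta_i,\qquad B'_{ii}=-t_i\xi_i\eta_i,\qquad
 B'_{i0}=t_i\xi_i,\qquad B'_{00}=\lambda:=1-\sum_it_i.
\]
If $B'$ is a target, then $t_i(t_i+\lambda)=0$ for all $i$. Put
$J=\{i:t_i\ne0\}$ and $j=|J|$. Then $\lambda(1-j)=1$, so $j\ne1$.
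Conversely, every $J$ with $j\ne1$ gives a target with these margins:
take $a_0'=1$, $b_0'=\lambda$, and $a_i'=-\xi_i$, $b_i'=-\lambda\eta_i$ for
$i\in J$, with all other factors zero. The empty set gives $B_p^+$.

For $j\geq2$, equality of norms reads
$1+\sum_{i\in J}(\xi_i^2+\eta_i^2+\xi_i^2\eta_i^2)=(j-1)^2$. Equivalently,
\begin{equation}
 \sum_{i\in J}W_i=j(j-1)\sigma,\qquad
 W_i=(x_0^2+x_i^2)(y_0^2+y_i^2),\qquad \sigma=x_0^2y_0^2.
 \label{eq:book}
\end{equation}
These are finitely many nontrivial polynomial equations, so $B_p^+$ is
almost surely identified. When \eqref{eq:book} holds,
$\norm{a'}\leq j-1$ and $\norm{b'}\leq1$. Dividing both factors by $p$
shows that the competitor is bounded in the original scale.

\subsection{Solving the integer equation}

Fix $x_0,y_0\in[N]$, and let $W(x,y)=(x_0^2+x^2)(y_0^2+y^2)$. Thus
$0<W\leq4N^4$ on $[N]^2$. Let $Y$ be the difference of the values of $W$ at
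two independent uniform points of $[N]^2$.

\begin{lemma}\label{lem:difference}
For large $N$, condition \eqref{eq:seminorm} holds for $Y$ and
$K=\Z\cap[-10N^4,10N^4]$ with an absolute constant $H$.
\end{lemma}
\begin{proof}
We use Weyl differencing. Put $\delta=\E\nu(Y)$, and choose a value $w_*$
of $W$ with $\E\nu(W-w_*)\leq\delta$. Let $M=\lfloor N/4\rfloor$. For
integers $0\leq h_1,\ldots,h_4\leq M$, difference $W$ twice in $x$, with
steps $h_1,h_2$, and twice in $y$, with steps $h_3,h_4$. The result is
$4h_1h_2h_3h_4$. It is a signed sum of $16$ values of $W-w_*$. Take the
base point uniformly from $[\lfloor N/2\rfloor]^2$. Each of the $16$
arguments is then uniform on a subset of $[N]^2$ of density at least
$1/9$. Therefore $\nu(4h_1h_2h_3h_4)\leq144\delta$. Expansion in base $M$
gives
\[
 \nu(4w)\leq576\delta\qquad(w\in\Z,\ |w|<M^4).
\]
One unit difference in each variable gives $(2x+1)(2y+1)$. By the same
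averaging, some such number with $x,y\leq N/2$ has seminorm at most
$36\delta$. It equals $4w\pm1$ with $|w|<M^4$, so $\nu(1)\leq612\delta$.
Every element of $K$ is a sum of boundedly many terms $\pm1$ and $4w$ with
$|w|<M^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:book}]
It remains to solve \eqref{eq:book}. Put $r=\lceil200H\log N\rceil$.
For large $N$, the event
\[
 \frac N{64\sqrt r}\leq x_0\leq\frac N{32\sqrt r},\qquad y_0\geq\frac N2
\]
has probability at least $1/(256\sqrt r)$. Fix such $x_0,y_0$. Then
$2^{-14}N^4/r\leq\sigma\leq2^{-10}N^4/r$.

Apply Lemma~\ref{lem:box} to the differences $W_{2i}-W_{2i-1}$ for
$i\leq2r$, with $\Lambda=\log(9rN^4)\leq5\log N$. Adding $\sum_iW_{2i-1}$
to a subset sum amounts to selecting one path from each pair. With
probability at least $1/4$, there is thus an integer $w_0\in[0,8rN^4]$ such
that every integer within $10N^4$ of $w_0$ is a sum of exactly $2r$ of
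$W_1,\ldots,W_{4r}$. For $j\geq2r$, put
\[
 F(j)=w_0+\sum_{i=4r+1}^{2r+j}W_i-j(j-1)\sigma.
\]
Each $W_i$ is at least $N^4/16$ with probability at least $1/4$.
Independently of the first $4r$ paths, with probability at least $1/2$,
this happens for at least $r/4$ of $W_{4r+1},\ldots,W_{6r}$. In that case
$F(4r)\geq rN^4/64-16r^2\sigma\geq0$.

Let $j_1=\lceil4N^4/\sigma\rceil+1$, so that $4r<j_1\leq2^{16}r+2$. Then
$F(j_1)\leq j_1(4N^4-(j_1-1)\sigma)\leq0$. For $j<j_1$, we also have
$F(j+1)-F(j)\geq-2j\sigma\geq-10N^4$. The first $j\geq4r$ with $F(j)\leq0$
therefore satisfies $|F(j)|\leq10N^4$. Choose $2r$ of the first $4r$ paths
with sum $w_0-F(j)$, and add the paths $4r+1,\ldots,2r+j$. These $j$ paths
solve \eqref{eq:book}.

The construction needs only $2r+j_1=O(\log N)$ paths, and it succeeds with
probability at least $1/(2048\sqrt r)$. This proves the lower bound.
Taking $N=\lfloor\exp(p/C)\rfloor$ gives
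$L_p\geq cN/\sqrt{\log N}=2^{\Omega(p)}$.
\end{proof}

\section{Conclusion}

The almost-sure guarantee for theta blocks has a finite-grid version, but
it has none with a polynomial coefficient. A single nonzero target stays
ambiguous at most queries of every large reciprocal grid up to size
$\exp(c(\log p)^2/\log\log p)$. Exponential grids suffice for all almost
surely identified targets, and an exponential coefficient is unavoidable
once regular targets with zero entries are admitted on general masks.

We have not determined the threshold for nonzero targets on $\Theta_p$.
Proposition~\ref{prop:sharp} matches the lower bound only for competitors
that preserve the product of the endpoint factors. A quasi-polynomial
upper bound would have to exclude the other algebraic branches as well.
The optimal failure probability for six-cycle flowers, also raised in
\cite{ltl}, is not addressed here.

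\begin{thebibliography}{99}\small

\bibitem{cep} E. R. Canfield, P. Erd\H{o}s and C. Pomerance.
On a problem of Oppenheim concerning ``factorisatio numerorum''.
\emph{J. Number Theory} 17 (1983), 1--28.

\bibitem{conlon} D. Conlon, J. Fox, X. He, D. Mubayi, H. T. Pham, A. Suk and
J. Verstra\"ete. A question of Erd\H{o}s and Graham on Egyptian fractions.
arXiv:2404.16016, 2024.

\bibitem{cfp} D. Conlon, J. Fox and H. T. Pham.
Subset sums, completeness and colorings. arXiv:2104.14766, 2021.

\bibitem{coons} J. I. Coons and S. Sullivant.
Quasi-independence models with rational maximum likelihood estimator.
arXiv:2006.06832, 2020.

\bibitem{croot} E. Croot, A. Granville, R. Pemantle and P. Tetali.
On sharp transitions in making squares.
\emph{Ann. of Math.} 175 (2012), 1507--1550.

\bibitem{davenport} H. Davenport. On a principle of Lipschitz.
\emph{J. London Math. Soc.} 26 (1951), 179--183.

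\bibitem{dixon} J. D. Dixon. Asymptotically fast factorization of integers.
\emph{Math. Comp.} 36 (1981), 255--260.

\bibitem{eh} P. Erd\H{o}s and H. Heilbronn.
On the addition of residue classes mod $p$.
\emph{Acta Arith.} 9 (1964), 149--159.

\bibitem{koiran} P. Koiran. Approximating the volume of definable sets.
In \emph{Proc. 36th IEEE Symposium on Foundations of Computer Science}, 1995.

\bibitem{liu} Y. P. Liu and M. Sawhney.
On further questions regarding unit fractions. arXiv:2404.07113, 2024.

\bibitem{ltl} J. Lou, S. Tian and P. Liu.
One loss resolves signed rank-one gradient fibers: exact decoding on cycle
and theta blocks. arXiv:2610.35531, 2026.

\bibitem{lueker} G. S. Lueker. Exponentially small bounds on the expected
optimum of the partition and subset sum problems.
\emph{Random Structures Algorithms} 12 (1998), 51--62.

\bibitem{martin} G. Martin. Dense Egyptian fractions.
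arXiv:math/9804045, 1998.

\bibitem{milnor} J. Milnor. On the Betti numbers of real varieties.
\emph{Proc. Amer. Math. Soc.} 15 (1964), 275--280.

\end{thebibliography}
\end{document}
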